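# The Greedy Approximation for k-Determinantal Point Processes Loses at Most k Nats

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed-size determinantal point processes (k-DPPs) are a standard model for diverse point sets. A cheap substitute for exact sampling draws the points one at a time, each in proportion to the current Gaussian process posterior variance. Grosse et al. (2024) showed that this greedy sampler attains a $(1-1/e)$ fraction of an entropy-regularized score, provided that all marginal gains are large enough. We replace this multiplicative guarantee by an additive one. For every kernel, the loss in score, which equals the Kullback–Leibler divergence to the k-DPP, is at most $\log(k^k/k!)<k$. The best additive bound previously available, to our knowledge, is $\log k!$. We also bound the $L^r$ norm of the likelihood ratio by $r^k$ for all $r\ge1$. Together with lower bounds, this determines the worst-case Rényi divergence of every order $r\geq 1$ up to a constant factor. The upper bounds extend to strongly Rayleigh distributions and to continuous kernels. For general monotone submodular functions, we remove the condition on the marginal gains and obtain the exact worst-case ratio.

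## 1 INTRODUCTION

A determinantal point process (Macchi, 1975) weights a set of points by the determinant of its kernel matrix, and so favors sets whose elements are dissimilar. This makes such processes useful for experimental design, quadrature and subset selection (Kulesza and Taskar, 2012). When the number of points is fixed to $k$, one speaks of a k-DPP.

Exact sampling can be costly on large domains. Grosse et al. (2024) therefore studied a greedy sampler, which they implemented in time logarithmic in the domain size $N$ for common kernels. They measured its quality by a score that the k-DPP maximizes: the expected log-determinant plus the Shannon entropy of the sampled set. Their main theorem guarantees a $(1-1/e)$ fraction of the optimal score after a rescaling of the kernel. The loss that this permits grows with $N$ and with the inverse of the smallest kernel eigenvalue, so it is unbounded as the grid is refined. An older inequality of Deshpande and Vempala (2006) limits the loss to $\log k!$, or about $\log k$ per point.

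We show that the loss is less than one nat per point, for any kernel and any domain size, and that a constant loss per point does occur. The factor $k!$ in earlier arguments counts the orders in which a set can be produced. We avoid it by tracking, at each step, the probability that a point will *eventually* be selected.

We fix notation in §2 and state the guarantees in §3. Lower bounds follow in §4, and §5 discusses earlier work. All proofs are in the supplementary materials.

## 2 DPPs

Let $\mathbb X$ be a set of $N$ points and let $\mathcal X$ be the family of its $k$-element subsets. Let $\mathrm L$ be a symmetric positive semi-definite matrix indexed by $\mathbb X$, of rank at least $k$. The k-DPP is the distribution

$$p_{k\text{-DPP}}(X)\propto\det \mathrm L_{XX},\qquad X\in\mathcal X .$$

Our analysis covers a larger class. We call $h\colon 2^{\mathbb X}\to\mathbb R\cup\{-\infty\}$ *strongly Rayleigh* if the polynomial

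$$F(z)=\sum_{X\subseteq\mathbb X}e^{h(X)}\prod_{x\in X}z_x \tag{1}$$

is *stable*, meaning that it has no zero with all $\operatorname{Im}z_x>0$. The function $h(X)=\log\det\mathrm L_{XX}$, for which $F(z)=\det(\mathrm I+\operatorname{diag}(z)\mathrm L)$, is the main example (Borcea et al., 2009).

Throughout, $h(\varnothing)=0$, and $h$ is finite on at least one set in $\mathcal X$. Logarithms are natural, and $S+x$ means $S\cup\{x\}$.

## 3 GREEDY APPROXIMATION

We recall the score in §3.1 and the sampler in §3.2, and give the new guarantees in §3.3.

### 3.1 Motivation

The score of a distribution $p$ on $\mathcal X$ is

$$H(p)=\mathbb E_{X\sim p}[h(X)]+\mathcal H(p),$$

where $\mathcal H$ is the Shannon entropy. Put $\mathcal Z=\sum_{X\in\mathcal X}e^{h(X)}$ and $p_{\rm opt}(X)=e^{h(X)}/\mathcal Z$. Then

$$H(p_{\rm opt})=\log\mathcal Z,\qquad H(p_{\rm opt})-H(p)=D_{\rm KL}(p\,\|\,p_{\rm opt}). \tag{2}$$

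For the log-determinant, $p_{\rm opt}$ is the k-DPP. Multiplying the kernel by $\alpha$ adds $k\log\alpha$ to every score. A ratio of scores therefore depends on an arbitrary scale, whereas the difference in Eq. (2) does not. This is the reason to seek an additive guarantee.

### 3.2 Method

Write $\Delta_h(x\mid S)=h(S+x)-h(S)$. The greedy sampler starts from $S=\varnothing$ and, $k$ times, adds a point $x\notin S$ drawn with probability

$$\pi_{\rm greedy}(x\mid S)=\frac{e^{\Delta_h(x\mid S)}}{Z_S},\qquad Z_S=\sum_{y\notin S}e^{\Delta_h(y\mid S)}. \tag{3}$$

For the log-determinant, $e^{\Delta_h(x\mid S)}$ is the posterior variance at $x$ after observing $S$. We write $p_{\rm greedy}$ for the law of the *unordered* output. This is the sampler of Grosse et al. (2024), without modification.

### 3.3 Approximation Guarantees

The two results to compare against are the following.

**Theorem (Grosse et al., 2024).** *If $h$ is submodular and $\Delta_h(x\mid S)>\frac1k\log k!$ for all $S$ and $x\notin S$, then $H(p_{\rm greedy})\ge(1-1/e)H(p_{\rm opt})$.*

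**Theorem (Deshpande and Vempala, 2006, Proposition 1).** *For the log-determinant, $p_{\rm greedy}(X)\le k!\,p_{k\text{-DPP}}(X)$ for all $X\in\mathcal X$. In particular, $D_{\rm KL}(p_{\rm greedy}\|p_{k\text{-DPP}})\le\log k!$.*

We first show that monotonicity can replace the condition on the marginal gains.

**Theorem 1.** *If $h$ is monotone and submodular, then*

$$H(p_{\rm greedy})\ge\big(1-(1-1/k)^k\big)H(p_{\rm opt}).$$

*For each $k$, the constant is best possible.*

So submodularity alone cannot give more. Our main result uses the algebraic structure of determinants to remove the multiplicative loss entirely.

**Theorem 2.** *If $h$ is strongly Rayleigh, then the greedy sampler is well defined and*

$$H(p_{\rm opt})-H(p_{\rm greedy})=D_{\rm KL}(p_{\rm greedy}\,\|\,p_{\rm opt})\le\log\frac{k^k}{k!}<k. \tag{4}$$

*Moreover, for every real $r\ge1$, the likelihood ratio $\rho=p_{\rm greedy}/p_{\rm opt}$ satisfies*

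$$\|\rho\|_r:=\big(\mathbb E_{X\sim p_{\rm opt}}[\rho(X)^r]\big)^{1/r}\le r^k. \tag{5}$$

The proof is in Appendix A and runs as follows. Let $x_1,\dots,x_k$ be the sampled points. Let $q_j(x)$ be the probability, given the first $j-1$ points, that $x$ is selected at step $j$ or later. An information-theoretic argument gives

$$\mathcal H(p_{\rm greedy})\ge-\sum_j\mathbb E\log q_j(x_j).$$

An induction over a nested family of cones gives

$$\mathbb E\log p_{\rm opt}(\{x_1,\dots,x_k\})\ge\sum_j\mathbb E\log q_j(x_j)-\log(k^k/k!).$$

The unknown probabilities cancel when the two are added, which yields Eq. (4). For Eq. (5), we repeat the argument under a tilted law and bound the cost of the tilt.

For k-DPPs, let $H_\alpha$ be the score for $h_\alpha(X)=\log\det(\alpha\mathrm L_{XX})$, and let $\lambda_{\min}$ be the smallest eigenvalue of $\mathrm L$.

**Corollary 1.** *For every $\mathrm L$ of rank at least $k$ and every $\alpha>0$,*

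$$H_\alpha(p_{\rm greedy})\ge H_\alpha(p_{k\text{-DPP}})-\log(k^k/k!).$$

*If $N\ge3$, $\lambda_{\min}>0$ and $\alpha\ge k!^{1/k}/\lambda_{\min}$, then also*

$$H_\alpha(p_{\rm greedy})\ge\Big(1-\frac1{\log N-1}\Big)H_\alpha(p_{k\text{-DPP}}).$$

The second statement uses the scaling under which Grosse et al. obtain $1-1/e\approx0.63$. Our ratio exceeds $0.85$ on their $50\times50$ grid and tends to one under refinement. Since the additive bound does not involve $N$, the grid can also be dropped.

**Corollary 2.** *Let $\ell$ be a continuous positive semi-definite kernel on $[0,1]^D$ with at least one nonsingular $k\times k$ Gram matrix. Define the k-DPP and the greedy sampler by densities with respect to Lebesgue measure. Then $D_{\rm KL}(p_{\rm greedy}\|p_{k\text{-DPP}})\le\log(k^k/k!)$, and $\|\rho\|_r\le r^k$ for all $r\ge 1$.*

The bound $\log(k^k/k!)$ is strictly smaller than $\log k!$ for all $k\ge3$. Eq. (5) shows further that likelihood ratios near $k!$ are rare. By Markov's inequality with $r=2$, a greedy sample satisfies $\rho(X)\le8^k$ with probability at least $1-2^{-k}$. By Hölder's inequality with $r=t\ge1$, every event $E$ satisfies

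$$p_{k\text{-DPP}}(E)\le e^{-tk}\quad\Longrightarrow\quad p_{\rm greedy}(E)\le(te^{1-t})^k .$$

The right side decays exponentially for each fixed $t>1$. The factor $k!$ gives no information until $t$ is of order $\log k$.

The information gain $\log\det(\mathrm I+\sigma^{-2}\mathrm L_{XX})$ is the log-determinant for the matrix $\mathrm I+\sigma^{-2}\mathrm L$. Theorems 1 and 2 therefore both apply to it. The earlier guarantee for this objective covered only ordered samples.

## 4 LOWER BOUNDS

Both parts of Theorem 2 have the right order, already for k-DPPs.

**Theorem 3.**

*(a) For all sufficiently large $k$, there is a positive definite diagonal $\mathrm L$ with $D_{\rm KL}(p_{\rm greedy}\|p_{k\text{-DPP}})\ge k/11$.*

*(b) For all $1\le r\le k$, there is a matrix $\mathrm L$ of rank $k$ on $2k$ points with $\|\rho\|_r\ge(e^{-8}r)^k$.*

The constructions are in Appendix B. In the first, the sampler takes too many points of large variance. In the second, widely separated eigenvalues let it reach one particular set through many different orders.

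The Rényi divergence of order $r>1$ is $D_r=\frac r{r-1}\log\|\rho\|_r$, with $D_1=D_{\rm KL}$, and it is nondecreasing in $r$. Combining Theorems 2 and 3 with the bound $\rho\le k!$, we obtain, for large $k$ and uniformly in $1\le r\le\infty$,

$$\sup_{N,\,\mathrm L}\;D_r(p_{\rm greedy}\,\|\,p_{k\text{-DPP}})=\Theta\big(k\,(1+\log\min\{r,k\})\big).$$

## 5 RELATED WORK

The score and the question studied here are due to Grosse et al. (2024). Their proof, like our proof of Theorem 1, adapts the recursion of Nemhauser et al. (1978). Sakaue (2020) analyzes the expected objective value of softmax greedy selection. Djolonga et al. (2018) obtain a $(1-1/e)$ guarantee for log-partition functions of sums of $M^\natural$-concave functions by a variational method.

In numerical linear algebra, Eq. (3) is known as adaptive sampling or randomly pivoted Cholesky (Deshpande and Vempala, 2006; Chen et al., 2022). It is exact for projection kernels of rank $k$ (Hough et al., 2006). For general kernels, the $k!$ inequality is the closest earlier result that we know. Epperly (2026) and Divan and Gilles (2026) use the determinant formula for the probability of a pivot sequence to bound the low-rank approximation error. Grigori and Xue (2026) use the same formula to describe the sampler as a trace-penalized k-DPP. Our results concern the divergence between the two set distributions. For diagonal kernels, these distributions are successive and rejective sampling, whose inclusion probabilities were compared by Yu (2012). Theorem 3(a) quantifies this known bias in one example.

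Several tools in the proof of Theorem 2 are borrowed. The cones are hyperbolicity cones in the sense of Gårding (1959), and their nesting under differentiation is classical. Induction by differentiating a stable polynomial, and the resulting constant $k^k/k!$, come from the proof of the van der Waerden bound by Gurvits (2008). Anari et al. (2018) compare entropy with marginal probabilities for log-concave generating polynomials. The passage from relative entropy to moments uses the usual variational formula for Rényi divergence (van Erven and Harremoës, 2014). The new step is to run a Gurvits-type induction along the random path of the sampler, at points of the cone determined by its future selection probabilities. These points may have negative coordinates.

## 6 CONCLUSION

The greedy sampler is within $k$ nats of the k-DPP for every kernel, and its worst-case divergence is of order $k$. For monotone submodular functions in general, the ratio $1-(1-1/k)^k$ is exact and needs no further condition. We have not determined the best leading constant in Eq. (4), which lies between $1/11$ and $1$. Our divergence bounds are one-sided, and they do not imply closeness in total variation.

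## References

N. Anari, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. In *FOCS*, 2018.

J. Borcea, P. Brändén, and T. M. Liggett. Negative dependence and the geometry of polynomials. *Journal of the American Mathematical Society*, 22:521–567, 2009.

Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503, 2022.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

A. Deshpande and S. Vempala. Adaptive sampling and fast low-rank matrix approximation. In *APPROX-RANDOM*, 2006.

R. Divan and M. A. Gilles. Convergence rates of randomly pivoted methods for low-rank approximation. arXiv:2609.06287, 2026.

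J. Djolonga, S. Jegelka, and A. Krause. Provable variational inference for constrained log-submodular models. In *NeurIPS*, 2018.

E. N. W. Epperly. A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633, 2026.

L. Gårding. An inequality for hyperbolic polynomials. *Journal of Mathematics and Mechanics*, 8:957–965, 1959.

L. Grigori and Z. Xue. Incremental column subset selection via conditional determinantal point processes. arXiv:2609.20556, 2026.

J. Grosse, R. Fischer, R. Garnett, and P. Hennig. A greedy approximation for k-determinantal point processes. In *AISTATS*, PMLR 238, 2024.

L. Gurvits. Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: One theorem for all. *Electronic Journal of Combinatorics*, 15:R66, 2008.

J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág. Determinantal processes and independence. *Probability Surveys*, 3:206–229, 2006.

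A. Kulesza and B. Taskar. Determinantal point processes for machine learning. *Foundations and Trends in Machine Learning*, 5:123–286, 2012.

O. Macchi. The coincidence approach to stochastic point processes. *Advances in Applied Probability*, 7:83–122, 1975.

G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14:265–294, 1978.

S. Sakaue. Differentiable greedy submodular maximization: Guarantees, gradient estimators, and applications. arXiv:2005.02578, 2020.

T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory*, 60:3797–3820, 2014.

Y. Yu. On the inclusion probabilities in some unequal probability sampling plans without replacement. *Bernoulli*, 18:279–289, 2012.

---

# Supplementary Materials

Appendix A proves the results of §3.3, and Appendix B proves those of §4.

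## A PROOFS

Let $P$ be the law of the ordered greedy sequence. (For strongly Rayleigh $h$, Lemma 3 below shows that it is well defined.) Let $(x_1,\dots,x_k)$ have a law $Q$ that is absolutely continuous with respect to $P$. Write $S_j=\{x_1,\dots,x_j\}$ and $T=S_k$. Expectations are under $Q$, and $\mathbb E_j$ is conditional on $x_1,\dots,x_{j-1}$.

We use four vectors in $\mathbb R^{\mathbb X}$. Each is determined by $x_1,\dots,x_{j-1}$ and is zero on $S_{j-1}$:

$$
\begin{aligned}
\pi_j(x)&=\pi_{\rm greedy}(x\mid S_{j-1}), & a_j&=\mathbb E_j\textstyle\sum_{i=j}^k\pi_i,\\
\kappa_j(x)&=Q(x_j=x\mid x_1,\dots,x_{j-1}), & q_j&=\mathbb E_j\textstyle\sum_{i=j}^k\kappa_i .
\end{aligned}
$$

The points are distinct, so $q_j(x)$ is the conditional probability that $x\in\{x_j,\dots,x_k\}$. Both $a_j$ and $q_j$ have total mass $k-j+1$. By absolute continuity, $q_j(x)>0$ implies $a_j(x)>0$. With $a_{k+1}=q_{k+1}=0$, we have

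$$a_j=\pi_j+\mathbb E_ja_{j+1},\qquad q_j=\kappa_j+\mathbb E_jq_{j+1}. \tag{6}$$

If $Q=P$, then $\kappa_j=\pi_j$ and $q_j=a_j$.

**Lemma 1.** $\mathcal H(T)\ge-\sum_{j=1}^k\mathbb E\log q_j(x_j)$.

*Proof.* The sequence determines $T$, so the chain rule for mutual information gives

$$\mathcal H(T)=\sum_jI(T;x_j\mid x_1,\dots,x_{j-1}).$$

Fix the first $j-1$ points. Let $\nu$ be the conditional law of $T$, and let $\nu_x$ be its law given also $x_j=x$. The mutual information for this history is $\sum_x\kappa_j(x)D_{\rm KL}(\nu_x\|\nu)$. The law $\nu_x$ is supported on the event $\{x\in T\}$, whose $\nu$-probability is $q_j(x)$. Hence $D_{\rm KL}(\nu_x\|\nu)\ge-\log q_j(x)$. ∎

### A.1 Monotone Submodular Functions

**Proof of Theorem 1.** Take $Q=P$ and set

$$\eta_j=-\mathbb E\log q_j(x_j),\qquad V_j=\mathbb Eh(S_j)+\sum_{i\le j}\eta_i .$$

Then $V_0=0$, and $V_j\ge\mathbb Eh(S_j)$ because $q_i(x_i)\le1$. By Lemma 1, $V_k\le H(p_{\rm greedy})$. Since $q_j/(k-j+1)$ is a probability vector,

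$$
V_j-V_{j-1}\overset{\text{Eq. (3)}}{=}\mathbb E\log Z_{S_{j-1}}+\mathbb E\log\frac{\pi_j(x_j)}{q_j(x_j)}
\overset{\text{Gibbs}}{\ge}\mathbb E\log\frac{Z_{S_{j-1}}}{k-j+1}. \tag{7}
$$

Fix $S=S_{j-1}$ and put $u_x=e^{\Delta_h(x\mid S)}$. Then $u_x=1$ on $S$ and $u_x\ge1$ elsewhere. The mean of all $N$ entries is therefore at most $Z_S/(N-j+1)$. Monotonicity and submodularity give $h(X)\le h(S)+\sum_{x\in X}\log u_x$, so

$$\mathcal Z\le e^{h(S)}\sum_{X\in\mathcal X}\prod_{x\in X}u_x\overset{\text{Maclaurin}}{\le}e^{h(S)}\binom Nk\Big(\frac{Z_S}{N-j+1}\Big)^k .$$

Inserting this in Eq. (7), and using $\mathbb Eh(S_{j-1})\le V_{j-1}$, we find

$$V_j-V_{j-1}\ge\frac{\log\mathcal Z-V_{j-1}}k+b_j,\qquad b_j=\log\frac{N-j+1}{k-j+1}-\frac1k\log\binom Nk .$$

Iteration yields

$$\log\mathcal Z-V_k\le(1-1/k)^k\log\mathcal Z-\sum_{j=1}^k(1-1/k)^{k-j}b_j .$$

The $b_j$ sum to zero. Both they and their weights are nondecreasing in $j$. By Chebyshev's sum inequality the last sum is nonnegative, which proves the bound.

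For sharpness, the case $k=1$ is trivial. For $k\ge2$ we scale the usual tight example for greedy maximization. Let $\mathbb X$ be the disjoint union of two $k$-sets $A$ and $B$. For $1/k<\delta<1$ and $\beta>0$, put

$$h(X)=\beta\Big[1-(1-\delta)^{|X\cap A|}\big(1-|X\cap B|/k\big)\Big].$$

Its marginal gains are nonnegative and nonincreasing. At any $S\subsetneq A$, the remaining points of $A$ have strictly larger gain than those of $B$. As $\beta\to\infty$, the sampler thus returns $A$ with probability tending to one. Entropies stay bounded and $\max h=h(B)=\beta$, so the ratio of scores tends to $1-(1-\delta)^k$. Now let $\delta\downarrow1/k$. ∎

### A.2 Strongly Rayleigh Functions

We use one external fact. It is not needed for k-DPPs.

**Proposition 1 (Borcea et al., 2009, Theorem 4.5).** *If $F$ is a stable polynomial of degree $d$ with nonnegative coefficients, then its homogenization $\tilde F(z,z_0)=z_0^dF(z/z_0)$ is stable.*

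Call $S$ *reachable* if it has an ordering in which $h$ is finite on every initial segment. For such $S$, define

$$F_S(w)=\sum_{Y\subseteq\mathbb X\setminus S}e^{h(S\cup Y)}\prod_{y\in Y}w_y ,$$

and let $g_{S,i}$ be the homogeneous part of $F_S$ of degree $i$. Note that $g_{S,0}>0$. Let $\mathbf e_x$ denote the coordinate vector of $x$. If $x\notin S$ and $h(S+x)$ is finite, then

$$g_{S,i}(w+s\mathbf e_x)=g_{S,i}(w)+s\,g_{S+x,i-1}(w). \tag{8}$$

**Lemma 2.** *Let $S$ be reachable and $w\in\mathbb R^{\mathbb X}$. Then $t\mapsto F_S(tw)$ has only real zeros. Consequently, if $g_{S,1}(w),\dots,g_{S,i}(w)$ are nonnegative and one of them is zero, then $g_{S,i}(w)=0$.*

*Proof.* First let $S=\varnothing$. For a k-DPP,

$$F(tw)=\det\big(\mathrm I+t\,\mathrm L^{1/2}\operatorname{diag}(w)\mathrm L^{1/2}\big),$$

and the zeros are real because the matrix multiplying $t$ is symmetric.

In general, Proposition 1 shows that for $\varepsilon>0$ the monic polynomial $s\mapsto\tilde F(w+\mathrm i\varepsilon\mathbf 1,s)$ has no zero in the open upper half-plane. By continuity of roots, the same holds at $\varepsilon=0$. The coefficients are then real, so all zeros are real. Now use $F(tw)=t^d\tilde F(w,1/t)$.

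To pass from $S$ to $S+x$, observe that $F_S(t(w+s\mathbf e_x))/s\to tF_{S+x}(tw)$ as $s\to\infty$. The limit is not the zero polynomial, so its zeros are real by Hurwitz's theorem.

For the consequence, let $l\ge1$ be the least index with $g_{S,l}(w)=0$, and suppose $l<i$. The $(l-1)$-th derivative of $t\mapsto F_S(tw)$ is positive at $0$ and has only real zeros by Rolle's theorem. It thus equals $C\prod_\nu(1+\lambda_\nu t)$ with $C>0$ and real $\lambda_\nu$. Its linear coefficient is zero and its quadratic coefficient is nonnegative, so

$$\sum_\nu\lambda_\nu^2=\Big(\sum_\nu\lambda_\nu\Big)^2-2\sum_{\nu<\nu'}\lambda_\nu\lambda_{\nu'}\le0 .$$

The derivative is therefore constant, and $g_{S,i}(w)=0$. ∎

For reachable $S$ with $m=k-|S|\ge1$, write $g_S=g_{S,m}$ and define the open cone

$$\Gamma_S=\{w\in\mathbb R^{\mathbb X}: g_{S,1}(w)>0,\ \dots,\ g_{S,m}(w)>0\}.$$

**Lemma 3.** *These cones have the following properties.*

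1. *$g_S$ vanishes on the boundary of $\Gamma_S$.*
2. *If $m\ge2$, $x\notin S$ and $h(S+x)$ is finite, then $\Gamma_S\subseteq\Gamma_{S+x}$.*
3. *$\mathbf 1\in\Gamma_S$. In particular $Z_S>0$, so the greedy sampler is well defined.*

*Proof.* (1) At a boundary point, all $m$ defining polynomials are nonnegative and one is zero. Apply Lemma 2.

(2) Let $w\in\Gamma_S$ and $2\le i\le m$. Let $s>0$ be the smallest value at which one of $g_{S,1},\dots,g_{S,i}$ vanishes at $w-s\mathbf e_x$. It exists because $g_{S,1}(w-s\mathbf e_x)=g_{S,1}(w)-se^{h(S+x)}$. By Lemma 2, $g_{S,i}(w-s\mathbf e_x)=0$. Eq. (8) then gives $g_{S+x,i-1}(w)=g_{S,i}(w)/s>0$.

(3) All $g_{\varnothing,i}(\mathbf 1)$ are nonnegative, and $g_{\varnothing,k}(\mathbf 1)=\mathcal Z>0$. Lemma 2 gives $\mathbf 1\in\Gamma_\varnothing$, and part (2) gives $\mathbf 1\in\Gamma_S$. Finally, $Z_S=e^{-h(S)}g_{S,1}(\mathbf 1)$. ∎

The next lemma is the central step.

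**Lemma 4.** *For every $Q\ll P$,*

$$\sum_{j=1}^k\mathbb E\log a_j(x_j)-\mathbb E\log p_{\rm opt}(T)\le\log\frac{k^k}{k!}.$$

*Proof.* Fix a history $x_1,\dots,x_{j-1}$ of positive $Q$-probability. Put $S=S_{j-1}$ and $m=k-j+1$. By Lemma 3(2), for $w\in\Gamma_S$ and $j\le i\le k$ we have almost surely

$$\langle\pi_i,w\rangle=\frac{g_{S_{i-1},1}(w)}{g_{S_{i-1},1}(\mathbf 1)}>0. \tag{9}$$

In particular, $\langle a_j,w\rangle>0$ on $\Gamma_S$. Define

$$U_j=\mathbb E_j\Big[\sum_{i=j}^k\log a_i(x_i)-h(T)\Big].$$

We prove by induction on $m$ that, for every such history,

$$U_j\le\log\frac{\langle a_j,w\rangle^m}{m!\;g_S(w)}\qquad\text{for all }w\in\Gamma_S. \tag{10}$$

If $m=1$, then $a_k=\pi_k$, and both sides equal $-\log g_{S,1}(\mathbf 1)$.

Let $m\ge2$ and fix $w\in\Gamma_S$. The right side of Eq. (10) is invariant under positive scaling of $w$, so we may assume $\langle a_j,w\rangle=m$. For $\varepsilon>0$, consider

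$$\phi(u)=\langle a_j,u\rangle+\tfrac\varepsilon2\|u\|^2-\log g_S(u),\qquad u\in\Gamma_S .$$

This function tends to $+\infty$ as $\|u\|\to\infty$. By Lemma 3(1), it also tends to $+\infty$ at the boundary. It therefore has a minimizer $u=u_\varepsilon\in\Gamma_S$, at which

$$\nabla g_S(u)=(a_j+\varepsilon u)\,g_S(u).$$

Put $s=\langle a_j,u\rangle>0$. Euler's identity $\langle\nabla g_S(u),u\rangle=m\,g_S(u)$ gives

$$s+\varepsilon\|u\|^2=m.$$

Hence $s\le m$ and $\|\varepsilon u\|\le\sqrt{m\varepsilon}$. Below, $o(1)$ refers to $\varepsilon\to0$.

If $\kappa_j(x)>0$, then $a_j(x)\ge\pi_j(x)>0$, and $\partial_xg_S=g_{S+x}$ by Eq. (8). For these finitely many $x$, the stationarity condition yields

$$\log a_j(x)-\log g_{S+x}(u)=-\log g_S(u)+o(1). \tag{11}$$

From $\phi(u)\le\phi(w)$ and $\varepsilon\|u\|^2=m-s$, we also have

$$-\log g_S(u)\le\frac{m-s}2-\log g_S(w)+o(1). \tag{12}$$

By Lemma 3(2), the induction hypothesis applies at the point $u$ after every possible choice of $x_j$. Eqs. (6) and (9) give $\mathbb E_j\langle a_{j+1},u\rangle=s-\langle\pi_j,u\rangle\le s$. Therefore

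$$
\begin{aligned}
U_j&=\mathbb E_j\big[\log a_j(x_j)+U_{j+1}\big]\\
&\overset{\text{induction}}{\le}\mathbb E_j\Big[\log a_j(x_j)-\log g_{S+x_j}(u)+\log\frac{\langle a_{j+1},u\rangle^{m-1}}{(m-1)!}\Big]\\
&\overset{\text{Eq. (11), Jensen}}{\le}-\log g_S(u)+\log\frac{s^{m-1}}{(m-1)!}+o(1)\\
&\overset{\text{Eq. (12)}}{\le}(m-1)\log s+\frac{m-s}2-\log\big((m-1)!\,g_S(w)\big)+o(1).
\end{aligned}
$$

Since $m\ge2$, the function $s\mapsto(m-1)\log s+(m-s)/2$ is nondecreasing on $(0,m]$. It is thus at most $(m-1)\log m$. Letting $\varepsilon\to0$ and using $m^{m-1}/(m-1)!=m^m/m!$ proves Eq. (10).

Finally, take $j=1$ and $w=\mathbf 1$. Then $\langle a_1,\mathbf 1\rangle=k$ and $g_\varnothing(\mathbf 1)=\mathcal Z$. Substituting $h(T)=\log p_{\rm opt}(T)+\log\mathcal Z$ gives the lemma. ∎

It remains to compare $q_j$ with $a_j$ when $Q\ne P$. Set

$$J=\sum_{j=1}^k\mathbb E\log\frac{q_j(x_j)}{a_j(x_j)}.$$

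**Lemma 5.** *For every $Q\ll P$ and $r\ge1$,*

$$(1-1/r)(J+k)\le D_{\rm KL}(Q\|P)+k\log r .$$

*Proof.* Let $R_j(x)=q_j(x)/a_j(x)$ where $q_j(x)>0$, and $R_j(x)=0$ elsewhere. Put $\Psi_j=\sum_xq_j(x)\log R_j(x)$, with $0\log0=0$. Then $\Psi_{k+1}=0$. Also $\Psi_1\ge0$, because $q_1$ and $a_1$ have equal mass.

If $q_j(x)=0$, then $\kappa_j(x)=0$ and almost surely $q_{j+1}(x)=0$. At every other coordinate, the inequality $\log y\ge1-1/y$ gives

$$q_{j+1}\log R_{j+1}\ge q_{j+1}\log R_j+q_{j+1}-a_{j+1}R_j .$$

This also holds, trivially, where $q_{j+1}=0$. Sum over these coordinates and apply $\mathbb E_j$. Eq. (6) and the identity $a_jR_j=q_j$ give

$$\mathbb E_j\Psi_{j+1}\ge\Psi_j-\mathbb E_j\log R_j(x_j)-1+\langle\pi_j,R_j\rangle .$$

Taking expectations and telescoping, we obtain

$$\sum_{j=1}^k\mathbb E\langle\pi_j,R_j\rangle\le J+k. \tag{13}$$

On the other hand,

$$\mathbb E_j\log R_j(x_j)-D_{\rm KL}(\kappa_j\|\pi_j)\overset{\text{Jensen}}{\le}\log\langle\pi_j,R_j\rangle\le\log r-1+\frac{\langle\pi_j,R_j\rangle}r .$$

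Take expectations and sum over $j$. The chain rule for relative entropy and Eq. (13) yield

$$J-D_{\rm KL}(Q\|P)\le k\log r-k+(J+k)/r,$$

which is the claim. ∎

**Proof of Theorem 2.** Let $Q_T$ be the law of $T$. By Lemmas 1 and 4,

$$D_{\rm KL}(Q_T\|p_{\rm opt})=-\mathcal H(T)-\mathbb E\log p_{\rm opt}(T)\le J+\log\frac{k^k}{k!}<J+k. \tag{14}$$

For $Q=P$ we have $J=0$, which proves Eq. (4).

Eq. (5) is trivial for $r=1$. For $r>1$, put $M=\|\rho\|_r^r$ and choose

$$Q(x_1,\dots,x_k)=P(x_1,\dots,x_k)\,\rho(T)^{r-1}/M .$$

Then $Q_T=p_{\rm opt}\,\rho^r/M$, and

$$
\begin{aligned}
D_{\rm KL}(Q_T\|p_{\rm opt})&=r\,\mathbb E\log\rho(T)-\log M,\\
D_{\rm KL}(Q\|P)&=(r-1)\,\mathbb E\log\rho(T)-\log M .
\end{aligned}
$$

It follows that

$$\log\|\rho\|_r=(1-1/r)\,D_{\rm KL}(Q_T\|p_{\rm opt})-D_{\rm KL}(Q\|P)\overset{\text{Eq. (14), Lemma 5}}{\le}k\log r .\qquad∎$$

### A.3 Consequences for k-DPPs

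**Proof of Corollary 1.** Neither distribution depends on $\alpha$, so the first claim is Theorem 2 for $\alpha\mathrm L$. If $\alpha\ge k!^{1/k}/\lambda_{\min}$, then $\det(\alpha\mathrm L_{XX})\ge k!$ for every $X\in\mathcal X$. Hence

$$H_\alpha(p_{k\text{-DPP}})\ge\log\frac{N!}{(N-k)!}\ge\frac kN\log N!\ge k(\log N-1).$$

The loss is less than $k$, so the second claim follows. ∎

**Proof of Corollary 2.** List each sample in uniformly random order, which changes neither divergence. The two laws then have symmetric densities on $([0,1]^D)^k$. Both vanish where $\det\mathrm L_{XX}=0$. Elsewhere they are

$$\mu(X)=\frac{\det\mathrm L_{XX}}{\int\det\mathrm L_{YY}\,\mathrm dY},\qquad p(X)=\frac1{k!}\sum_\sigma\frac{\det\mathrm L_{XX}}{\prod_{j=1}^kZ_{\{x_{\sigma(1)},\dots,x_{\sigma(j-1)}\}}}.$$

Here $\sigma$ runs over permutations, and $Z_S$ is the integral of the posterior variance given $S$. Each $Z_S$ in this formula is positive. Otherwise the continuous posterior variance would vanish identically, and all Gram matrices would have rank less than $k$.

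Define $\ell_n$ by rounding both arguments of $\ell$ to the cell centers of a grid of width $1/n$. Then $\ell_n\to\ell$ uniformly, and the Gram matrix of the grid has rank at least $k$ for large $n$. The densities $\mu_n,p_n$ for $\ell_n$ are constant on products of cells. Their divergences equal those of the finite problem, so Theorem 2 applies to them. They converge to $\mu,p$ wherever $\det\mathrm L_{XX}>0$. Apply Fatou's lemma on that set to the nonnegative functions $p_n\log(p_n/\mu_n)-p_n+\mu_n$ and $p_n^r\mu_n^{1-r}$. ∎

## B PROOFS OF THE LOWER BOUNDS

**Proof of Theorem 3(a).** Put $y_0=1-e^{-4}$ and $b=(1-\frac34y_0)/4$. Let $\mathrm L$ be diagonal, with $n=\lfloor3k/4\rfloor$ *heavy* entries equal to $1$ and $k^2$ further entries equal to $b/k$. Let $Y$ be the number of heavy points in a sample.

Give each point an independent exponential clock of rate $\mathrm L_{xx}$. The first $k$ clocks to ring form a greedy sample. By Chebyshev's inequality, the numbers of heavy and other clocks that ring by time $t$, divided by $k$, converge in probability to $\frac34(1-e^{-t})$ and $bt$. The sum of these limits is strictly increasing and equals $1$ at $t=4$. Hence $Y/n\to y_0$ in probability under the greedy law.

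Under the k-DPP, the probability of $Y=i$ is proportional to

$$W_i=\binom ni\binom{k^2}{k-i}(b/k)^{k-i}.$$

By Stirling's formula, $\frac1k\log W_i=\psi(i/n)+o(1)$ uniformly in $0\le i\le n$, where

$$\psi(y)=-\tfrac34\big[y\log y+(1-y)\log(1-y)\big]+\big(1-\tfrac34y\big)\log\frac{eb}{1-\frac34y}.$$

We have $p_{k\text{-DPP}}(Y=i)\le W_i/W_{\lfloor5n/6\rfloor}$, and the entropy of $Y$ is at most $\log(n+1)$. The data processing inequality and the continuity of $\psi$ on $[0,1]$ now give

$$D_{\rm KL}(p_{\rm greedy}\|p_{k\text{-DPP}})\ge\mathbb E_{\rm greedy}\log\frac{W_{\lfloor5n/6\rfloor}}{W_Y}-\log(n+1)=k\big(\psi(5/6)-\psi(y_0)\big)+o(k).$$

Direct evaluation shows $\psi(5/6)>0.061$ and $\psi(y_0)<-0.033$. The difference exceeds $0.094>1/11$. ∎

**Proof of Theorem 3(b).** Let $G$ be a $k\times k$ matrix of independent standard Gaussians. Put $\theta=e^{-r/k}$ and

$$B=k^{-1/2}\operatorname{diag}\big(\theta^{(i-1)/2}\big)_{i=1}^k\,G,\qquad A=[\,\mathrm I\;\;B\,],\qquad \mathrm L=A^\top\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^k)\,A .$$

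Let $X$ index the columns of $B$. By the Cauchy–Binet formula,

$$p_{k\text{-DPP}}(X)=\frac{(\det B)^2}{\det(\mathrm I+BB^\top)}\le(\det B)^2 .$$

Fix an ordering $\sigma$ of $X$ and a step $j$, and let $S$ consist of the first $j-1$ columns in this ordering. Almost surely, for each $l\ge j$ there is a unique vector $c^{(l)}\in\mathbf e_l+\operatorname{span}(\mathbf e_1,\dots,\mathbf e_{j-1})$ orthogonal to these columns. Write $c_{\sigma,j}=c^{(j)}$.

From any column $v$ of $A$, subtract the combination of the columns in $S$ that cancels its first $j-1$ coordinates. The $l$-th coordinate of the result is $\langle c^{(l)},v\rangle$. The posterior variance at $v$ is its squared weighted distance to the span of $S$, so it is at most $\sum_{l\ge j}\varepsilon^l\langle c^{(l)},v\rangle^2$. Summing over $v$, for fixed $G$ we obtain

$$Z_S\le\varepsilon^j\big[(1+\|B\|^2)\|c_{\sigma,j}\|^2+O(\varepsilon)\big].$$

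The probability of the ordering $\sigma$ is $\det\mathrm L_{XX}=(\det B)^2\prod_j\varepsilon^j$ divided by the product of its $k$ normalizers. Since $\|\rho\|_r\ge p_{\rm greedy}(X)\,p_{k\text{-DPP}}(X)^{1/r-1}$, it follows that

$$\liminf_{\varepsilon\to0}\|\rho\|_r\ge\Xi(G):=\frac{|\det B|^{2/r}}{(1+\|B\|^2)^k}\sum_\sigma\prod_{j=1}^k\|c_{\sigma,j}\|^{-2}.$$

We bound $\mathbb E\log\Xi(G)$ with three estimates. Recall that $\mathbb E\log\gamma^2>-1.28$ for a standard Gaussian $\gamma$.

1. The null space of a $(j-1)\times j$ Gaussian matrix is a uniformly random line. So $\|c_{\sigma,j}\|^2$ has the law of $\sum_{i\le j}\theta^{j-i}\gamma_i^2/\gamma_j^2$, with independent standard Gaussians $\gamma_i$. By Jensen's inequality and $1-\theta\ge r/(2k)$,
$$\mathbb E\log\|c_{\sigma,j}\|^2\le\log(2k/r)+1.28 .$$

2. The bound $\mathbb E\|G\|\le2\sqrt k$ (Davidson and Szarek, 2001) gives
$$\mathbb E\log(1+\|B\|^2)\le2\log(1+\mathbb E\|B\|)\le2\log3<2.2 .$$

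3. The variable $(\det G)^2$ is distributed as a product of independent $\chi_1^2,\dots,\chi_k^2$ variables. Concavity of the logarithm gives $\mathbb E\log\chi_i^2\ge\log i-1.28$. With $k!\ge(k/e)^k$ and $r\ge1$, this yields
$$\tfrac1r\,\mathbb E\log(\det B)^2\ge-\tfrac{k-1}2-2.28k\ge-2.78k .$$

Applying the arithmetic–geometric mean inequality to the sum over $\sigma$, we conclude that

$$\mathbb E\log\Xi(G)\ge\log k!-k\log(2k/r)-(1.28+2.2+2.78)k>k(\log r-8).$$

Some realization of $G$ therefore has $\Xi(G)>(e^{-8}r)^k$. For that realization, every sufficiently small $\varepsilon>0$ gives the required kernel. ∎
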